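# How Much Log-Loss Transfer Does Adversarial Transferability Guarantee? An Iterated-Logarithm Law for Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When adversarial attacks transfer from one model to another, one expects the first model to carry information about the second. Liang et al. made this precise with two scores $\tau_1,\tau_2\in[0,1]$. For scalar models, their bound vanishes with the deficit $\delta=1-\tau_1\tau_2$. For vector-valued models, it stops at a floor set by the second singular values of the Jacobians. The floor is unavoidable in squared loss. We show that it disappears in log-loss, and we determine the exact rate. For Gaussian inputs of unrestricted dimension, Lipschitz target and transferred models, and a fixed number $d\ge2$ of outputs, the worst-case log-loss of the best head on the source model is
$$-\frac d2\,\underbrace{\log\log\cdots\log}_{d\text{ times}}\frac1\delta+O(1)\qquad\text{as }\delta\to0 .$$
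Thus each output coordinate costs one more logarithm. The upper bound needs only an affine head with additive noise, and assumes neither smoothness nor a spectral gap. The matching example applies to all heads and can have any fixed spectral gap. The main tool is a sharp entropy version of Sard's theorem on Gaussian space, with constants independent of the input dimension.

## 1 Introduction

Two kinds of transfer connect a pretrained source model $f_S$ to a target model $f_T$. Attacks computed on $f_S$ may also work on $f_T$, and a head fitted on $f_S$ may predict $f_T$. Liang et al. (2020) asked whether the first implies the second. They measured the agreement of the attack directions by $\tau_1$, and the linear agreement of the resulting output deviations by $\tau_2$. Suppose that $\tau_1\tau_2\ge1-\delta$ and that $f_T$ is $L$-Lipschitz. For scalar models, they found an affine head with squared gradient error at most $\delta L^2$. For vector-valued models, their bound is $O((\delta+\lambda^2)L^2)$, where $\lambda$ bounds the ratio of the second to the first singular value of each Jacobian.

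The second bound stops improving once $\delta<\lambda^2$, and it is uninformative without a spectral gap. An attack probes only one direction at each input, so this may seem to be the end of the matter. We show that it is not. Further adversarial transferability keeps forcing further knowledge transfer, without limit, but at an extremely slow rate. Write $\log^{(d)}$ for the $d$-fold iterated logarithm. Our contributions, all for standard Gaussian inputs, fixed $d\ge2$ and small $\delta$, are the following.

- We prove a *transfer bound with no floor*. If $f_T$ and the transferred model of Liang et al. are $L$-Lipschitz, their affine head, with a suitable noise density, has log-loss at most $d\log(\lambda L)-\frac d2\log^{(d)}(1/\delta)+O_d(1)$. This holds for every $\lambda\in(0,1]$ and covers ReLU networks.
- We construct a *matching example*, with Lipschitz gradients and input dimension polylogarithmic in $1/\delta$, on which no head beats this bound by more than $O_d(1)$. Certifying $K$ nats of shared information therefore requires $1/\delta$ to be a $d$-fold exponential in $K$.
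- We prove a *dimension-free Sard inequality*. It bounds the entropy of a Lipschitz image of a Gaussian vector in terms of the smallest singular value of the Jacobian, and is sharp up to an additive constant.

## 2 Related work

**Knowledge transferability** is often measured in log-loss. Conditional entropy (Tran et al., 2019) and mutual information (Huang et al., 2022) are established transferability scores. These are the quantities that we bound.

**Adversarial transferability** has been related to gradient alignment by Demontis et al. (2019). The closest work is Liang et al. (2020), whose definitions we use. Its later version (Liang et al., 2021) expresses the gradient matching distance through attacks along *all* singular directions, and passes to function values using smoothness and a shift of the data distribution. We use only the leading attack and the original distribution. We know of no earlier matching upper and lower bounds for the problem studied here.

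**Sard-type theorems** say that degenerate maps have small images. The theorem of Sard (1942) and its quantitative form (Yomdin, 1983) need a number of derivatives that grows with the input dimension. The conclusion fails for less regular maps (Whitney, 1935; Kaufman, 1979) and in infinite dimensions (Kupka, 1965). Alberti et al. (2013) give related counterexamples for image measures. On Gaussian space, a nondegenerate Jacobian implies a density (Bouleau & Hirsch, 1991), and a converse holds for polynomial maps (Nourdin et al., 2013). Our Theorem 1 is a quantitative statement in the converse direction that uses one derivative.

Its proof iterates the Gaussian rotation of Maurey and Pisier (Pisier, 1986). It uses hypercontractivity as an isoperimetric tool, as in Ledoux (1994), and its induction on dimension resembles the filling arguments of Gromov (2010). Our example borrows branching from Whitney and Kaufman, and small oscillations with large derivatives from Nash (1954).

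## 3 Adversarial Transferability vs. Log-Loss Transferability

We first state the problem. Subsection 3.1 recalls the two scores, subsection 3.2 gives the upper bound, and subsection 3.3 gives the lower bound.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The Jacobian of $f:\mathbb R^n\to\mathbb R^d$ is $Df\in\mathbb R^{d\times n}$, and $f$ is *$\beta$-smooth* if $Df$ is $\beta$-Lipschitz. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros, so $\sigma_d(J)=\min_{|u|=1}|J^\top u|$ for $J\in\mathbb R^{d\times n}$. Logarithms are natural, and $\log^{(0)}t=t$. Differential entropy is denoted by $H$ and equals $-\infty$ when there is no density. Mutual information is denoted by $I(\cdot\,;\cdot)$. The positive constants $c,C$ depend only on $d$ and may change between occurrences.

**Setting.** The input is $x\sim\mathcal D=\mathcal N(0,I_n)$, and $\|f\|_{\mathcal D}^2=\mathbb E|f(x)|^2$. The source $f_S:\mathbb R^n\to\mathbb R^m$ and the target $f_T:\mathbb R^n\to\mathbb R^d$ are Lipschitz. We identify a function with its random value at $x$.

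**Knowledge transferability.** Like Liang et al. (2021), we take the output of $f_T$ as the label. A head assigns a density $q(\cdot\mid f_S(x))$ to this label and pays the log-loss $\mathbb E[-\log q(f_T\mid f_S)]$. The infimum over all heads is $H(f_T\mid f_S)$. For a fixed matrix $A$, the infimum over affine heads with additive noise, $q(y\mid s)=q_0(y-As)$, is $H(f_T-Af_S)$. In particular, $H(f_T\mid f_S)\le H(f_T-Af_S)$.

**Problem 1.** *What is the best bound on these two losses that follows from $\tau_1\tau_2\ge1-\delta$, uniformly in the input dimension $n$ and the source width $m$?*

### 3.1 Adversarial Transferability

The linearized attack on a model is a top right singular vector of its Jacobian. Let $v_S(x)$ and $v_T(x)$ be measurable choices of such unit vectors for $f_S$ and $f_T$.

**Definition 1** (Adversarial Transferability; Liang et al., 2020)**.** *Let $\Delta_S=Df_S\,v_S$ and $\Delta_T=Df_T\,v_S$, both assumed nonzero in $L^2(\mathcal D)$. Put*
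$$A^*=\mathbb E[\Delta_T\Delta_S^\top]\,\big(\mathbb E[\Delta_S\Delta_S^\top]\big)^\dagger,\qquad \kappa=\|\Delta_T\|_{\mathcal D}/\|\Delta_S\|_{\mathcal D}.$$
*Let $A=A^*$ if $\|A^*\|\le\kappa$, and $A=\kappa A^*/\|A^*\|$ otherwise. The scores are*
$$\tau_1=\mathbb E\langle v_S,v_T\rangle^2,\qquad \tau_2=1-\frac{\|\Delta_T-A\Delta_S\|_{\mathcal D}^2}{\|\Delta_T\|_{\mathcal D}^2}.$$

Both scores lie in $[0,1]$, by their Proposition 1.

**Definition 2** (Admissible Pairs)**.** *For $L>0$ and $0<\lambda\le1$, the class $\mathbb F_d(L,\lambda,\delta)$ consists of the pairs $(f_S,f_T)$, with any $n$ and $m$, such that*

1. *$f_T$ and $Af_S$ are $L$-Lipschitz;*
2. *$\sigma_2(Df)\le\lambda\sigma_1(Df)$ almost everywhere, for $f=f_S$ and for $f=f_T$;*
3. *$\tau_1\tau_2\ge1-\delta$.*

Condition 2 is empty when $\lambda=1$. The Lipschitz bound on $Af_S$ is not assumed in Theorem 2 of Liang et al. (2020), but it has a simple sufficient condition. Rescale $f_S$ so that $\mathbb E\|Df_S\|^2=\mathbb E\|Df_T\|^2$. This changes neither the scores nor $Af_S$, and it gives $\|A\|\le1$. Any common Lipschitz constant of the two models then serves as $L$.

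### 3.2 Adversarial Transferability Indicates Log-Loss Transferability

We begin with the case $m=d=1$. Theorem 1 of Liang et al. (2020) gives $\mathbb E\|D(f_T-Af_S)\|^2\le\delta L^2$. By the Gaussian Poincaré inequality, the residual has variance at most $\delta L^2$, so
$$H(f_T-Af_S)\le\log L-\tfrac12\log(1/\delta)+\tfrac12\log(2\pi e).$$
With two or more outputs, the variance need not tend to zero.

**Proposition 1.** *For $d\ge2$, some pair in $\mathbb F_d(L,\lambda,0)$ satisfies $\|f_T-g\circ f_S\|_{\mathcal D}^2\ge\lambda^2L^2/4$ for every measurable $g$.*

One consequence of high scores does survive: the *smallest* singular value of $D(f_T-Af_S)$ is small on average. The corresponding output direction may vary arbitrarily with $x$, so no fixed projection of the residual need be small. The next theorem shows that the residual must nevertheless lose entropy.

**Theorem 1.** *Let $d\ge2$, $p=4d^2$ and $0<\eta\le\eta_0(d)$. For every $n$, every Lipschitz map $h:\mathbb R^n\to\mathbb R^d$ with $\mathbb E\|Dh\|^p\le1$ and $\mathbb E\,\sigma_d(Dh)\le\eta$ satisfies*
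$$H(h)\le-\frac d2\log^{(d)}\frac1\eta+C.$$

Applying this to the residual gives the transfer bound.

**Theorem 2.** *Let $d\ge2$ and $0<\delta\le\delta_0(d,\lambda)$. Every pair in $\mathbb F_d(L,\lambda,\delta)$ satisfies*
$$H(f_T\mid f_S)\le H(f_T-Af_S)\le d\log(\lambda L)-\frac d2\log^{(d)}\frac1\delta+C.$$

Low entropy means that the residual concentrates, at least in part, on a set of small volume. It need not be small in norm, so this is consistent with Proposition 1.

### 3.3 The Rate Cannot Be Improved

**Theorem 3.** *Let $d\ge2$ and $0<\delta\le\delta_0(d,\lambda)$, and put $w=(\log^{(d-1)}(1/\delta))^{-1/2}$. For every $L>0$ and $\nu\in[w,1]$, there is a pair in $\mathbb F_d(L,\lambda,\delta)$ with*
$$H(f_T\mid f_S)\ge d\log(\lambda L)-\frac d2\log^{(d)}\frac1\delta-C,\qquad |H(f_T)-d\log(\nu\lambda L)|\le C .$$
*It has $m=d$ and $n\le C\log^5(1/\delta)$, and both models are $CL/(\lambda w)$-smooth.*

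Theorems 2 and 3 together answer Problem 1.

**Corollary 1.** *Fix $d\ge2$, $L$ and $\lambda$, and let $\delta\to0$.*

*(a) The suprema of $H(f_T\mid f_S)$ and of $H(f_T-Af_S)$ over $\mathbb F_d(L,\lambda,\delta)$ both equal*
$$d\log(\lambda L)-\tfrac d2\log^{(d)}(1/\delta)+O_d(1).$$

*(b) Let $C_0$ be the constant in Theorem 3. Among the pairs in this class with $H(f_T)\ge d\log(\lambda L)-C_0$, the infimum of $I(f_S;f_T)$ is $\frac d2\log^{(d)}(1/\delta)+O_d(1)$.*

*(c) If both models must also be $\beta$-smooth for a fixed $\beta>0$, the suprema in (a) lie between $-d\log^{(d)}(1/\delta)-O(1)$ and $-\frac d2\log^{(d)}(1/\delta)+O(1)$. Here the constants depend on $d,L,\lambda,\beta$.*

*Proof.* Part (a) is immediate. For (b), use $I(f_S;f_T)=H(f_T)-H(f_T\mid f_S)$ and take $\nu=1$. For (c), apply Theorem 3 with $L$ replaced by $\beta\lambda w/C$, which is at most $L$ for small $\delta$. □

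By (b), the deficit that guarantees $K$ nats is $1/\exp^{(d)}(2K/d+O_d(1))$ for large $K$, where $\exp^{(d)}$ is the $d$-fold exponential. Nonlinear heads, a fixed spectral gap and a fixed smoothness bound all leave the number of logarithms unchanged. Some entropy condition is needed in (b), since the pair with $\nu=w$ has $I(f_S;f_T)\le C$ however small $\delta$ is.

## 4 The Extremal Example

We now describe the pair in Theorem 3. Write $\ell_j=\log^{(j)}(1/\delta)$, so that $w=\ell_{d-1}^{-1/2}$. Let $e_d$ be the last coordinate vector of $\mathbb R^d$.

**Residual.** We need a map that has large entropy although its Jacobian is almost singular everywhere.

**Proposition 2.** *For $d\ge2$ and $0<\delta\le\delta_0(d)$, there are $n_0\le C\ell_1$ and maps $h,u:\mathbb R^{n_0}\to\mathbb R^d$ such that*

*(a) both are bounded by $C$, $C/w$-Lipschitz and $C/w^2$-smooth;*

*(b) $|u|=1$, $\langle u,e_d\rangle>0$ and $|Dh^\top u|\le\delta^{3/4}$ everywhere;*

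*(c) $H(h)\ge-C$;*

*(d) $\mathbb E[uu^\top]\succeq c\,\ell_1^{-2d}I_d$.*

The map $cwh$, with $\eta=\delta^{3/4}$, shows that Theorem 1 is sharp.

The source of the iterated logarithm is as follows. On Gaussian space, a function of amplitude $a$ and bounded gradient can choose among about $\exp(1/a^2)$ branches while using only one unit of rank. The gaps between those branches are exponentially small. The next unit of rank fills them with a function of exponentially small amplitude, which can therefore have doubly exponentially many branches. This can be done $d-1$ times.

**Models.** Next we make $u$ the most vulnerable output direction of both models. Put $R=\ell_1$, $k=\lceil R^5\rceil$ and $\mu=c_0\lambda$, where $c_0=c_0(d)\le1$ is small. The input is $(x,z,\zeta)\in\mathbb R^{n_0}\times\mathbb R^k\times\mathbb R^d$. Define
$$\phi(z)=\frac Rk\sum_{l=1}^k\sin\frac{\sqrt k\,z_l}R,\qquad s(z)=|\nabla\phi(z)|^2=\frac1k\sum_{l=1}^k\cos^2\frac{\sqrt k\,z_l}R .$$
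On typical inputs, $\phi$ is close to $0$ while $s$ is close to $1/2$. Fix two smooth functions:

- an odd $\omega:\mathbb R\to[-1,1]$ with $\omega(t)=t$ for $|t|\le\frac12$, with $c/(1+t^2)\le\omega'(t)\le1$, and with $|\omega''|\le C$;
- a function $\chi_0:[0,1]\to[0,1]$ with $t\le\chi_0(t)\le Ct$ and $\chi_0=1$ on $[\frac14,1]$.

Put $\chi=\chi_0(s(z))$, and let $\omega$ act on vectors coordinatewise. The models are
$$
\begin{gathered}
N=\mu\nu R\,\omega(\zeta/R),\qquad W=\mu w\,\omega\!\Big(\frac{\phi}{\mu w}\Big)\,(u(x)-e_d)+N,\\
f_S=\phi\,e_d+\chi W,\qquad f_T=f_S+\mu w\chi\,h(x).
\end{gathered}\tag{1}
$$

**Results.** Outside an event of probability at most $\delta^3$, these formulas reduce to
$$f_S=\phi(z)u(x)+\mu\nu\zeta,\qquad f_T=f_S+\mu w\,h(x).\tag{2}$$
The oscillation $\phi$ attracts both attacks, which move the outputs along $u$. Since $Dh^\top u$ is tiny, the attacks barely detect the residual. The noise $\zeta$ prevents a head from recovering $h$ from $u$. The cutoffs in (1) enforce the Lipschitz and singular value conditions at every input. Appendix E proves these claims.

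## 5 Conclusion

For Lipschitz models on Gaussian inputs, adversarial transferability indicates log-loss transferability even without a spectral gap. With $d$ outputs, the optimal guarantee that is uniform in the input dimension improves as $\frac d2\log^{(d)}(1/\delta)$. The floor in the bound of Liang et al. can therefore be removed in log-loss, but a rate of practical size requires further assumptions or further measurements. We have not determined the optimal rate for a fixed input dimension, or closed the factor of two in Corollary 1(c).

## A Standard Tools

Besides Hoeffding's inequality and the basic rules for entropy and mutual information, we use the following facts.

**Maximum entropy.** For every density $q$, $H(Y)\le\mathbb E[-\log q(Y)]$. In particular, for $Y\in\mathbb R^d$,
$$H(Y)\le\tfrac d2\log\big(2\pi e\,\mathbb E|Y|^2/d\big),\qquad H(Y)\le\textstyle\sum_i\log(2e\,\mathbb E|Y_i|).$$

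**Gaussian Poincaré inequality.** A Lipschitz scalar function $F$ satisfies $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

**Small-set expansion.** Let $Z,Z'$ be independent standard Gaussian vectors of the same dimension, let $S$ be a Borel set, and let $0\le\theta\le\pi/2$. Hypercontractivity (Nelson, 1973) gives
$$\Pr(Z\in S,\ Z\cos\theta+Z'\sin\theta\in S)\le\Pr(Z\in S)^{2/(1+\cos\theta)}\le\Pr(Z\in S)^{1+\theta^2/4}.\tag{3}$$

**Morrey's inequality.** If $U\subset\mathbb R^r$ is a cube of side $a$, $Y:U\to\mathbb R^d$ is Lipschitz and $p>r$, then
$$(\operatorname{diam}Y(U))^p\le C_{p,r,d}\;a^{p-r}\int_U\|DY\|^p.\tag{4}$$

## B Proof of Proposition 1

*Proof.* On $\mathbb R^3$, take $f_S=L(x_1,\lambda x_2/2,0,\dots,0)$ and $f_T=L(x_1,\lambda x_3/2,0,\dots,0)$. Both attacks point along the first coordinate, and the deviations coincide. Hence $A$ is the projection onto the first coordinate and $\tau_1=\tau_2=1$. The second coordinate of $f_T$ is independent of $f_S$ and has variance $\lambda^2L^2/4$. □

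## C Proof of Theorem 1

**Theorem 1** (Restated)**.** *If $d\ge2$, $p=4d^2$, $h$ is Lipschitz, $\mathbb E\|Dh\|^p\le1$ and $\mathbb E\sigma_d(Dh)\le\eta\le\eta_0(d)$, then $H(h)\le-\frac d2\log^{(d)}(1/\eta)+C$.*

We measure the signed $r$-dimensional volume that $h$ sweeps out on a random $r$-dimensional box. It is small for $r=d$ by hypothesis. Unless the entropy is already low, smallness passes from $r+1$ to $r$ at the cost of one logarithm. For $r=1$, it says that $h$ is concentrated.

We may assume that $\mathbb Eh=0$ and $H(h)>-\infty$. Then $\mathbb E|h|^2\le d$ by the Poincaré inequality. Put $K=\max\{1,-H(h)\}$.

**Random boxes.** Let $\Gamma_0$ be a standard Gaussian vector in $\mathbb R^n$. Given $\Gamma_r$, take an independent copy $\Gamma_r'$ and set
$$\Gamma_{r+1}(t,t_{r+1})=\Gamma_r(t)\cos t_{r+1}+\Gamma_r'(t)\sin t_{r+1},\qquad t\in\mathbb R^r .$$
Thus $\Gamma_r(t)$ is a linear combination of $2^r$ independent Gaussian vectors, which we collect into a single vector $Z$. The coefficient vectors of $\Gamma_r(t),\partial_1\Gamma_r(t),\dots,\partial_r\Gamma_r(t)$ are tensor products of the vectors $(\cos t_i,\sin t_i)$ and $(-\sin t_i,\cos t_i)$, and they are orthonormal. So for each fixed $t$, these $r+1$ random vectors are independent standard Gaussians.

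Let $Y_r=h\circ\Gamma_r$, and fix a box. By Fubini's theorem, almost surely $\Gamma_r(t)$ is a differentiability point of $h$ and a Lebesgue point of $Dh$ for almost every $t$ in the box and in each of its faces. Hence the chain rule applies. Stokes' formula for $Y_r$ follows by mollifying $h$ and using dominated convergence.

Given $\Gamma_r(t)$, the columns of $DY_r(t)$ are independent centered Gaussian vectors in $\mathbb R^d$ with covariance $Dh\,Dh^\top$. Therefore, for $r\le d$,
$$\mathbb E\|DY_r(t)\|^p\le C,\qquad \mathbb E|\det DY_d(t)|\le C\,\mathbb E\big[\sigma_d(Dh)^{1/2}\|Dh\|^{d-1/2}\big]\le C\sqrt\eta.\tag{5}$$

For $1\le r\le d$, define
$$\alpha_r=\sup_{B,J,\psi}\ \mathbb E\left|\int_BY_r^*(\psi\,dy_J)\right|.$$
Here $B=\prod_{i\le r}[0,\theta_i]$ with $0<\theta_i\le\pi/2$, the set $J\subset\{1,\dots,d\}$ has $r$ elements, and $\psi:\mathbb R^d\to[-1,1]$ is 1-Lipschitz. The integrand is $\psi(Y_r)$ times the minor of $DY_r$ with rows $J$. By (5), $\alpha_d\le C\sqrt\eta$.

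**Lemma 1.** *Let $1\le r<d$, $0<\rho\le\rho_0(d)$ and $T=\log(1/\rho)$. Then*
$$\alpha_r\le C\left(\rho^{-2d-2}\alpha_{r+1}+T^{-1/2}+(K/T)^{3/4}\right).$$

*Proof.* Consider the cubes $Q=y_Q+[-\rho,\rho]^d$ with $y_Q\in\rho\mathbb Z^d$, and write $2Q=y_Q+[-2\rho,2\rho]^d$. Take a smooth partition of unity $(\pi_Q)$ in which $\pi_Q\ge0$ is supported in $Q$ and has first and second derivatives bounded by $C\rho^{-2}$. Call $Q$ *light* if
$$|y_Q|\le1/\rho\qquad\text{and}\qquad\Pr(h\in2Q)\le\rho^{d-1/2}.$$
There are at most $C\rho^{-2d}$ light cubes. Let $E$ be the union of all other cubes.

*Step 1: $E$ has small probability.* The cubes $2Q$ overlap at most $5^d$ times. Hence at most $5^d\rho^{1/2-d}$ cubes violate the second condition, and their union $E_1$ has volume at most $10^d\rho^{1/2}\le\rho^{1/3}$. If $E_1$ is nonempty, apply the maximum entropy inequality to the equal mixture of the uniform density on $E_1$ and the standard Gaussian density. Since $\mathbb E|h|^2\le d$, this gives
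$$-K\le H(h)\le C-\tfrac T3\Pr(h\in E_1).$$
By Chebyshev's inequality, the union of the cubes with $|y_Q|>1/\rho$ has probability at most $C\rho^2$. Thus
$$\Pr(h\in E)\le CK/T.\tag{6}$$

*Step 2: a light cube is rarely hit.* Fix $B$ and $J$, and put
$$F_Q(Z)=\int_BY_r^*(\pi_Q\,dy_J).$$
Divide $[0,\pi/2]^r$ into $M^r$ equal subcubes, where $M=\lceil\rho^{-1-1/(4d)}\rceil$. By (4), (5) and Markov's inequality, the probability that the image of some subcube has diameter greater than $\rho$ is at most
$$C\rho^{-p}M^{r-p}\le C\rho^dM^r.$$
If this does not happen and $F_Q\ne0$, then the center of some subcube is mapped into $2Q$. For light $Q$, that event has probability at most $M^r\rho^{d-1/2}$. Since $r\le d-1$, we have $M^r\le C\rho^{3/4-d}$. Consequently
$$\Pr(F_Q\ne0)\le C\rho^{1/4}\le\rho^{1/5}.$$

*Step 3: a small rotation changes $F_Q$.* Let $\theta=4/\sqrt T$ and $F_Q'=F_Q(Z\cos\theta+Z'\sin\theta)$, where $Z'$ is an independent copy of $Z$. For light $Q$ and $a>0$, inequality (3) and Step 2 give
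$$\Pr(|F_Q|>a,\ |F_Q'|>a)\le e^{-4/5}\Pr(|F_Q|>a)\le\tfrac12\Pr(|F_Q|>a).$$
The variables $F_Q$ and $F_Q'$ have the same law. So the probability that exactly one of $|F_Q|,|F_Q'|$ exceeds $a$ is at least $\Pr(|F_Q|>a)$. Integrating over $a$ yields
$$\mathbb E|F_Q|\le\mathbb E|F_Q-F_Q'|.\tag{7}$$

*Step 4: Stokes' formula bounds the change.* The integrals of $Y_{r+1}^*(\pi_Q\,dy_J)$ over the bottom and top faces of $B\times[0,\theta]$ are $F_Q$ and $F_Q'$. Hence
$$|F_Q-F_Q'|\le\left|\int_{B\times[0,\theta]}Y_{r+1}^*(d\pi_Q\wedge dy_J)\right|+\int_{\partial B\times[0,\theta]}\pi_Q(Y_{r+1})\,\|DY_{r+1}\|^r .$$
Each function $c\rho^2\partial_j\pi_Q$ is an allowed choice of $\psi$. So the first term has expectation at most $C\rho^{-2}\alpha_{r+1}$. The side faces have total area at most $C\theta$, and $\sum_Q\pi_Q=1$. Summing over the light cubes and using (5) and (7), we obtain
$$\sum_{Q\text{ light}}\mathbb E|F_Q|\le C\rho^{-2d-2}\alpha_{r+1}+C\theta.\tag{8}$$

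*Step 5: general test functions.* Every allowed $\psi$ satisfies
$$\Big|\psi-\sum_{Q\text{ light}}\psi(y_Q)\pi_Q\Big|\le\sqrt d\,\rho+\mathbf 1_E .$$
Since $4r\le p$, Hölder's inequality and (5) give
$$\mathbb E\left|\int_BY_r^*(\psi\,dy_J)\right|\le\sum_{Q\text{ light}}\mathbb E|F_Q|+C\rho+C\Pr(h\in E)^{3/4}.$$
The lemma follows from (6), (8) and $\rho\le T^{-1/2}$. □

*Proof of Theorem 1.* In this proof, write $\ell_j=\log^{(j)}(1/\eta)$, and choose $\eta_0$ so that $\ell_d$ is large. There is nothing to prove if $H(h)\le-d\ell_d$. Otherwise $K\le d\ell_d\le\ell_{d-1}^{1/3}$.

We claim that $\alpha_{d-j}\le C\ell_j^{-1/2}$ for $0\le j\le d-1$. The case $j=0$ was shown above. Suppose that the claim holds for some $j\le d-2$. Apply Lemma 1 with $r=d-j-1$ and $\rho=\ell_j^{-1/(4d+6)}$. Then
$$T=\frac{\ell_{j+1}}{4d+6},\qquad\rho^{-2d-2}\alpha_{d-j}\le C\rho,\qquad K\le\ell_{j+1}^{1/3}.$$
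All three terms in the lemma are at most $C\ell_{j+1}^{-1/2}$, which proves the claim.

Finally, take $r=1$, $B=[0,\pi/2]$, $J=\{i\}$ and $\psi=1$. The endpoints $\Gamma_1(0)$ and $\Gamma_1(\pi/2)$ are independent, and $h$ is centered. By Jensen's inequality,
$$\mathbb E|h_i|\le\mathbb E\big|h_i(\Gamma_1(\pi/2))-h_i(\Gamma_1(0))\big|\le\alpha_1\le C\ell_{d-1}^{-1/2}.$$
Maximum entropy now gives $H(h)\le-\frac d2\ell_d+C$. □

## D Proof of Theorem 2

**Theorem 2** (Restated)**.** *For $d\ge2$ and $0<\delta\le\delta_0(d,\lambda)$, every pair in $\mathbb F_d(L,\lambda,\delta)$ has $H(f_T-Af_S)\le d\log(\lambda L)-\frac d2\log^{(d)}(1/\delta)+C$.*

*Proof.* By scaling, assume that $L=1$. Put
$$J=Df_T,\qquad B=A\,Df_S,\qquad v=v_S,\qquad P=I_n-vv^\top,\qquad b=\kappa\|Df_S\|.$$
Then $\|J\|,\|B\|\le1$ and $|Bv|\le\|B\|\le b$. Define the errors
$$X_1=\sqrt{1-\langle v,v_T\rangle^2},\qquad X_2=|Jv-Bv|,\qquad X_3=\sqrt{b^2-|Bv|^2},$$
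and let $X=X_1+X_2+X_3$.

Both scores are at least $1-\delta$, so $\mathbb EX_1^2\le\delta$ and $\mathbb EX_2^2\le\delta\|Jv\|_{\mathcal D}^2\le\delta$. The definition of $\kappa$ gives $\mathbb Eb^2=\|Jv\|_{\mathcal D}^2$, and the triangle inequality gives $\|Bv\|_{\mathcal D}\ge(1-\sqrt\delta)\|Jv\|_{\mathcal D}$. Hence $\mathbb EX_3^2\le2\sqrt\delta$, and
$$\mathbb EX\le4\delta^{1/4}.\tag{9}$$

*The largest singular value.* Split $J$ into its top singular component and the remainder. Since $|Pv_T|=X_1$, this gives $\|JP\|\le X_1+\lambda$. Also $\|BP\|\le\kappa\,\sigma_2(Df_S)\le\lambda b\le\lambda+X_3$. Therefore $\|J-B\|\le2\lambda+\min\{X,2\}$. For $p=4d^2$ and small $\delta$, (9) gives
$$(\mathbb E\|J-B\|^p)^{1/p}\le2\lambda+(2^{p+1}\delta^{1/4})^{1/p}\le3\lambda.\tag{10}$$

*The smallest singular value.* Every matrix $M$ with $n$ columns and $\|M\|\le1$ satisfies
$$|PM^\top Mv|^2=|M^\top Mv|^2-|Mv|^4\le\|M\|^2-|Mv|^2.$$
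For $M=J$, the right side is at most $X_1^2$, because $|Jv|\ge\|J\|\,|\langle v,v_T\rangle|$. For $M=B$, it is at most $X_3^2$. With $q=Jv$, it follows that
$$|PJ^\top q|\le X_1,\qquad|PB^\top q|\le X_3+X_2,\qquad|\langle v,(J-B)^\top q\rangle|\le X_2.$$
Thus $\sigma=\sigma_d(J-B)$ satisfies $\sigma|q|\le|(J-B)^\top q|\le2X$. We also have $\sigma\le2$ and $\sigma\le\|J\|+\|B\|\le2|q|+X$. These give $\sigma^2\le2\sigma|q|+2X\le6X$. By (9),
$$\mathbb E\,\sigma_d(J-B)\le5\delta^{1/8}.\tag{11}$$

By (10) and (11), Theorem 1 applies to $h=(f_T-Af_S)/(3\lambda)$ with $\eta=\delta^{1/9}$, once $\delta$ is small. Since $d\ge2$, we have $\log^{(d)}(1/\eta)\ge\log^{(d)}(1/\delta)-\log9$. The identity $H(f_T-Af_S)=H(h)+d\log(3\lambda)$ finishes the proof. □

## E Proof of Theorem 3

We check the pair (1) with $L=8$. Multiplying both models by $L/8$ gives the general case. Proposition 2 is proved independently in Appendix F. Note that $\log w=-\ell_d/2$ and $w^2\ge1/R$.

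*Proof. Step 1: regularity.* Direct differentiation gives
$$\|\nabla^2\phi\|\le1/R,\qquad|\nabla s|\le2\sqrt s/R,\qquad\|\nabla^2s\|\le2/R^2.$$
Since $s\le1$, it follows that $\chi\le C\sqrt s$, $|\nabla\chi|\le C\sqrt s/R$ and $\|\nabla^2\chi\|\le C/R^2$. For either model $f$, write
$$Df=\big(e_d+t(u-e_d)\big)\nabla\phi^\top+\mathcal E,\qquad t=\chi\,\omega'\!\big(\phi/(\mu w)\big)\in[0,1].$$
The remainder $\mathcal E$ collects the terms in which $\chi$, $u$, $N$ or $h$ is differentiated. By Proposition 2(a),
$$\|\mathcal E\|\le C\mu R\,|\nabla\chi|+C\mu\chi\le C\mu\sqrt s,$$
with $C$ independent of $c_0$. Choose $c_0$ so that $\|\mathcal E\|\le\lambda\sqrt s/8$. As $\langle u,e_d\rangle>0$, the vector $e_d+t(u-e_d)$ has norm in $[1/\sqrt2,1]$. Hence, at every input,
$$\tfrac12\sqrt s\le\sigma_1(Df)\le2\sqrt s,\qquad\sigma_2(Df)\le\tfrac\lambda8\sqrt s.\tag{12}$$
This proves condition 2 of Definition 2. It also shows that both models are 2-Lipschitz and that $\|A\|\le\kappa\le4$, which proves condition 1.

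The factor $\mu w\,\omega(\phi/(\mu w))$ is bounded by $\mu w$, is 1-Lipschitz and is $C/(\mu w)$-smooth. The map $N$ is bounded by $C\mu R$, is $\mu$-Lipschitz and is $C\mu/R$-smooth. By the product rule, both models are $C/(\mu w)$-smooth.

*Step 2: the typical set.* Let
$$\mathbb G=\{s>1/4,\ \ |\phi|<\mu w/2,\ \ \textstyle\max_i|\zeta_i|<R/2\}.$$
This set is open and depends only on $(z,\zeta)$. The models satisfy (2) on it. Since $\mathbb Es\ge1/2$ and $\mathbb E\phi=0$, Hoeffding's inequality and the Gaussian tail bound give
$$\Pr(\mathbb G^c)\le e^{-k/8}+2e^{-k\mu^2w^2/(8R^2)}+2de^{-R^2/8}\le Ce^{-\mu^2R^2/8}\le\delta^3$$
for $\delta\le\delta_0(d,\lambda)$.

*Step 3: the first score.* On $\mathbb G$, in the block order $(x,z,\zeta)$,
$$Df_S=[\,\phi\,Du,\ \ u\nabla\phi^\top,\ \ \mu\nu I_d\,],\qquad Df_T=Df_S+[\,\mu w\,Dh,\ 0,\ 0\,].$$
Let $\sigma=\sqrt{s+\mu^2\nu^2}\in[\frac12,2]$ and $v=(0,\nabla\phi,\mu\nu u)/\sigma$. Since $|u|=1$, we have $u^\top Du=0$. Therefore
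$$Df_S^\top u=\sigma v,\qquad Df_S\,v=Df_T\,v=\sigma u .$$
So $\sigma$ is a singular value of $Df_S$, and by (12) it is the unique largest one. Thus $v_S=\pm v$ and $\Delta_S=\Delta_T=\pm\sigma u$ on $\mathbb G$.

By Proposition 2(b),
$$|(Df_T^\top Df_T-\sigma^2)v|=\sigma\mu w\,|Dh^\top u|\le2\delta^{3/4}.$$
On the orthogonal complement of $v_T$, the eigenvalues of $Df_T^\top Df_T$ are at most $1/64$, whereas $\sigma^2\ge1/4$. So the component of $v$ in that complement has norm at most $C\delta^{3/4}$. Together with Step 2, this gives $1-\tau_1\le C\delta^{3/2}$.

*Step 4: the second score.* The event $\mathbb G$ is independent of $u$. By Proposition 2(d),
$$\Sigma:=\mathbb E[\Delta_S\Delta_S^\top]\succeq\tfrac14\Pr(\mathbb G)\,\mathbb E[uu^\top]\succeq cR^{-2d}I_d\succeq\delta I_d.$$
The deviations have norm at most 2 and agree on $\mathbb G$. Hence
$$\|A^*-I_d\|=\big\|\mathbb E[(\Delta_T-\Delta_S)\Delta_S^\top]\,\Sigma^{-1}\big\|\le8\delta^2,\qquad\|\Delta_T-\Delta_S\|_{\mathcal D}\le4\delta^{3/2}.$$
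Both deviations have $L^2$ norm at least $1/3$, so $|\kappa-1|\le12\delta^{3/2}$. It follows that $\|A-I_d\|\le C\delta^{3/2}$ and $1-\tau_2\le C\delta^3$. With Step 3, we obtain $\tau_1\tau_2\ge1-\delta$ for small $\delta$.

*Step 5: the loss of an arbitrary head.* A change of variables gives
$$H(N)=H(\zeta)+d\log(\mu\nu)+d\,\mathbb E\log\omega'(\zeta_1/R)\ge d\log(\mu\nu)-C.$$
The difference $W-N$ is a function of $(x,z)$ with norm at most $2\mu w\le2\mu\nu$, and $|N|\le\mu\nu|\zeta|$. By maximum entropy, $H(W)\le d\log(\mu\nu)+C$. Since $x$ and $z$ are independent,
$$I(h;W,z)\le I(x;W\mid z)\le I(x,z;W)=H(W)-H(N)\le C.\tag{13}$$

Next, $\chi\ge s$ and the concavity of the logarithm give
$$\mathbb E\log\chi\ge\mathbb E\log\cos^2(\sqrt k\,z_1/R)\ge-C.\tag{14}$$
The last inequality holds because $\sqrt k/R\ge1$, so the density of $\sqrt k\,z_1/R$ modulo $\pi$ is bounded by an absolute constant.

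Both $f_S$ and $\chi$ are functions of $(W,z)$. By (13), (14) and Proposition 2(c),
$$H(f_T\mid f_S)\ge H(f_T\mid W,z)=H(h\mid W,z)+d\,\mathbb E\log(\mu w\chi)\ge d\log(\mu w)-C.$$
This is the claimed lower bound.

*Step 6: the entropy of the target.* On one side,
$$H(f_T)\ge H(f_T\mid x,z)=H(N)+d\,\mathbb E\log\chi\ge d\log(\mu\nu)-C.$$
On the other, $\mathbb E\phi^2\le R^2/k\le\mu^2w^2$ for small $\delta$. Hence $\mathbb E|f_T|^2\le C\mu^2\nu^2$, and so $H(f_T)\le d\log(\mu\nu)+C$. □

## F Proof of Proposition 2

We first build a switch that selects one of exponentially many labels at a small cost in derivatives.

**Lemma 2.** *For every integer $b\ge1$, there are maps $G:\mathbb R^{8db}\to[0,1]$ and $\xi:\mathbb R^{8db}\to\{0,2^{-b},\dots,1-2^{-b}\}^d$ with the following properties.*

*(i) The label $\xi$ is locally constant on $\{G>0\}$. The functions $G$ and $\xi_iG$ are $C\sqrt b$-Lipschitz and $Cb$-smooth.*

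*(ii) Under the standard Gaussian distribution, $\xi$ is uniform and independent of $G$, and $\mathbb E\log(1/G)\le4\log2$.*

*Proof.* In this proof, $k=8db$. There is a multiplicative subgroup $\mathbb K\subset\{\pm1\}^k$ of order $2^{k/8}$ whose elements are at pairwise Hamming distance at least $k/4$. This is the greedy argument of Varshamov (1957). Given a smaller such subgroup, the balls of radius $k/4$ about its elements cover at most a fraction $2^{k/8}e^{-k/8}<1$ of the cube. Adjoining an uncovered point doubles the subgroup and preserves the distance property.

For $\gamma\in\mathbb K$, define an open convex cell and a function on it by
$$V_\gamma=\{x:\langle\gamma-\gamma',x\rangle>0\text{ for all }\gamma'\in\mathbb K\setminus\{\gamma\}\},\qquad g=\prod_{\gamma'\ne\gamma}(1-q_{\gamma'}),\qquad q_{\gamma'}=e^{-4\langle\gamma-\gamma',x\rangle}.$$
Put $g=0$ on the cell boundaries, and let $G=g^2$. Assign the $2^{db}$ labels bijectively to the cells, and put $\xi=0$ on the boundaries.

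*(i)* Inside a cell, let $P_j$ be the probability that exactly $j$ events occur in a family of independent events with probabilities $q_{\gamma'}$. Since $|\gamma-\gamma'|\le2\sqrt k$, the product rule gives, for every unit vector $v$,
$$|\partial_vg|\le8\sqrt k\,P_1\le8\sqrt k,\qquad|\partial_v^2g|\le64k\,(P_1+2P_2)\le128k.$$
Thus $|\nabla G|\le C\sqrt k$ and $\|\nabla^2G\|\le Ck$ in each cell. Both $G$ and $\nabla G=2g\nabla g$ tend to zero at the boundaries. So $G$ and $\xi_iG$ are $C^1$ on $\mathbb R^k$, and they satisfy the stated bounds globally.

*(ii)* Coordinatewise multiplication by elements of $\mathbb K$ preserves both $G$ and the Gaussian measure, and it permutes the cells transitively. This gives uniformity and independence.

Let $\operatorname{gap}_\gamma(x)=\max_{\gamma'}\langle\gamma'-\gamma,x\rangle$, and let $a>0$. If $\operatorname{gap}_\gamma(x)<a$, then $x+t\gamma\in V_\gamma$ for $t=2a/k$, because $\langle\gamma-\gamma',\gamma\rangle\ge k/2$ for $\gamma'\neq\gamma$. Write $\Phi$ for the standard normal distribution function. Shifting the Gaussian measure gives
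$$\sum_\gamma\Pr(\operatorname{gap}_\gamma<a)\le\sum_\gamma\mathbb E\big[\mathbf 1_{V_\gamma}e^{t\langle\gamma,x\rangle-kt^2/2}\big]\le\mathbb E\,e^{t\sum_l|x_l|-kt^2/2}=(2\Phi(t))^k\le e^{2a}.$$
Almost surely, exactly one gap is zero. So the expected number of gaps in $(0,a)$ is at most $e^{2a}-1$. Using $-\log(1-e^{-4y})=\int_y^\infty4(e^{4a}-1)^{-1}\,da$, we conclude that
$$\mathbb E\log(1/g)\le\int_0^\infty\frac{4(e^{2a}-1)}{e^{4a}-1}\,da=2\log2.\qquad\square$$

*Proof of Proposition 2.* For $1\le j\le d$, put $b_j=\lceil4\ell_{d-j}\rceil$ and $\epsilon_j=b_1/b_j$. We have $\ell_{d-j-1}=e^{\ell_{d-j}}$ and $4\log2>2$. So for small $\delta$ and every $j<d$, we have $b_j^2\le b_{j+1}$ and $b_{j+1}^2\le2^{b_j}$. Consequently,
$$\epsilon_1=1,\qquad\epsilon_d\le\delta^{3/4},\qquad\text{and for }j<d:\quad\epsilon_{j+1}\le\epsilon_j^2,\quad2^{-b_j}\le\epsilon_{j+1}^2,\quad\epsilon_j\ge1/\ell_1.\tag{15}$$

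For each $j<d$, apply Lemma 2 with $b=b_j$ on a separate block of input coordinates. Call the resulting function $G_j$ and the labels $\xi_{1j},\dots,\xi_{dj}$. Put $G_d=1$, and take $d$ further input coordinates $y_1,\dots,y_d$. The total dimension is at most $C\ell_1$. Define
$$a_j=\epsilon_jG_j\Phi(y_j),\qquad h_i=a_i+\frac12\sum_{j<i}\xi_{ij}a_j^2.$$
Let $M$ be the lower triangular matrix with unit diagonal and entries $M_{ij}=\xi_{ij}a_j$ for $i>j$. Set $\tilde u=M^{-\top}e_d$ and $u=\tilde u/|\tilde u|$.

*(a)* We have $\epsilon_j\sqrt{b_j}\le\sqrt{b_1}\le C/w$ and $\epsilon_jb_j=b_1\le C/w^2$. By Lemma 2, the functions $a_j$ and $\xi_{ij}a_j$ satisfy the bounds in (a). The entries of $h$ and $\tilde u$ are fixed polynomials in these functions. Since $\tilde u_d=1$, we have $1\le|\tilde u|\le C$, so normalization preserves the bounds.

*(b)* We have $D(\xi_{ij}a_j^2/2)=\xi_{ij}a_j\,Da_j$ everywhere. Indeed, the label is locally constant where $G_j>0$, and both sides vanish where $G_j=0$. Hence $Dh=M\,Da$, and
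$$|Dh^\top u|=|\nabla a_d|/|\tilde u|\le\epsilon_d\le\delta^{3/4}.$$
Also $\langle u,e_d\rangle=1/|\tilde u|>0$.

*(c)* Fix $i$. Let $\mathcal F_i$ be generated by all the $G_j$, the $y_j$ with $j<i$, and the labels $\xi_{i'j}$ with $i'<i$. It determines $h_1,\dots,h_{i-1}$. Write
$$h_i=\sum_{j<i}t_j\xi_{ij}+t_i\Phi(y_i),\qquad t_j=a_j^2/2\ \ (j<i),\qquad t_i=\epsilon_iG_i .$$
Given $\mathcal F_i$, the coefficients $t_j$ are fixed. The labels $\xi_{ij}$ and the variable $\Phi(y_i)$ remain independent and uniform on their ranges.

Put $r_j=\epsilon_j^2$ for $j<i$, and $r_i=\epsilon_i$. By (15) and Lemma 2,
$$1=r_1\ge\dots\ge r_i,\qquad0<t_j\le r_j\ \text{a.s.},\qquad\mathbb E\log(r_j/t_j)\le C,\qquad2^{-b_j}\le r_{j+1}\ \ (j<i).$$
The conditional density of $h_i$ at a point $y$ is
$$t_i^{-1}\Pr\Big(y-\sum_{j<i}t_j\xi_{ij}\in[0,t_i]\ \Big|\ \mathcal F_i\Big).$$
Reveal $\xi_{i1},\xi_{i2},\dots$ in order. For this event to occur, each $t_j\xi_{ij}$ must lie in an interval that is determined by the earlier labels and has length $t_{j+1}+\dots+t_i\le d\,r_{j+1}$. The conditional probability of this is at most
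$$d\,r_{j+1}/t_j+2^{-b_j}\le(d+1)\,r_{j+1}/t_j.$$
Since $r_1=1$, the density is therefore at most $(d+1)^d\prod_{j\le i}(r_j/t_j)$. Taking logarithms and expectations gives $H(h_i\mid\mathcal F_i)\ge-C$. By the chain rule,
$$H(h)=\sum_iH(h_i\mid h_1,\dots,h_{i-1})\ge\sum_iH(h_i\mid\mathcal F_i)\ge-C.$$

*(d)* The equation $M^\top\tilde u=e_d$ reads
$$\tilde u_d=1,\qquad\tilde u_j=-a_j\sum_{i>j}\xi_{ij}\tilde u_i\quad(j<d).$$
Fix $j<d$. The label $\xi_{dj}$ has variance at least $1/16$. It is independent of the collection formed by $a_j$, the labels $\xi_{ij}$ with $i<d$, and $\tilde u_{j+1},\dots,\tilde u_d$. So the squared $L^2$ distance from $\tilde u_j$ to the span of $\tilde u_{j+1},\dots,\tilde u_d$ is at least
$$\mathbb Ea_j^2/16\ge c\,\epsilon_j^2\ge c\,\ell_1^{-2}.$$
Here we used Lemma 2(ii) with Jensen's inequality, and then (15).

The Gram determinant $\det\mathbb E[\tilde u\tilde u^\top]$ is the product of these squared distances, so it is at least $c\,\ell_1^{-2d}$. All eigenvalues of the Gram matrix are at most $C$. Hence its smallest eigenvalue is at least $c\,\ell_1^{-2d}$. Since $|\tilde u|\le C$, the same bound holds for $\mathbb E[uu^\top]$. □
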